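# Sampling meets Depth: Neighborhood Explosion in ReLU GCNs is $\exp(\widetilde\Theta(L^{1/4}))$

Claude

*Autonomous unpublished manuscript*

## Abstract

An $L$-layer Graph Convolutional Network (GCN) that samples $k$ neighbors per node reads $k^L$ nodes. Lazy sampling amortizes this cost by recycling a sample on the GPU, but leaves open how large the sample must be. We determine this size up to logarithmic factors in the exponent. For ReLU networks whose weights have spectral norm at most one, $\exp(\widetilde\Theta(L^{1/4}))$ nodes are necessary and sufficient to compute a prediction to constant accuracy. For general $1$-Lipschitz activations the answer is $\exp(\widetilde\Theta(L^{1/2}))$. The exponents also match in their dependence on the accuracy. The upper bound holds for every graph and width. Its sample does not depend on the weights, so it can be drawn once and recycled throughout training. The lower bound holds for inference and for training, even when the algorithm knows the graph and has unlimited computation.

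## 1 Introduction

GCNs [2] compute the representation of a node by repeatedly averaging over neighbors and applying a nonlinearity. After $L$ layers, one prediction can depend on most of the graph. This *neighborhood explosion* is the main obstacle to training on a device that cannot hold the graph.

The usual remedy is nodewise, layerwise or subgraph sampling [3, 4, 5]. Ramezani et al. [1] observed that preparing and transferring samples then dominates the running time. Their LazyGCN method samples rarely and recycles each sample for many updates. Their analysis treats one layer. With more layers, a nodewise sample is exponentially large however rarely it is drawn.

Existing guarantees do not remove this cost. Sato et al. [6] approximate an embedding from about $\epsilon^{-2L}$ nodes, independently of the size of the graph. Multilevel Monte Carlo improves the dependence on $\epsilon$ at fixed depth [7, 8]. Historical embeddings [9, 10] avoid the recursion but store a vector for every node. Better dependence on the horizon is known for other nested expectations, such as optimal stopping [11] and semilinear parabolic equations [12]. For ReLU GCNs, the published bounds we know of that are free of both graph size and width are exponential in $L$.

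This leads to the question studied here: *if a sample may be recycled as often as we like, how much of the graph must ever be transferred?*

For ReLU, the answer is $\exp(\widetilde\Theta(L^{1/4}))$ nodes, where $\widetilde\Theta$ hides factors of $\log L$. Exponential explosion is therefore avoidable, but no polynomial bound in $L$ is possible. We propose HedgeGCN, which solves the network along random walks and then corrects the disagreement between walks through a common node. The sample is exponential only in the number of correction rounds, and $O(L^{1/4})$ rounds suffice. We then construct a ReLU network for which no method does substantially better.

The correction step is progressive hedging, due to Rockafellar and Wets [13] and extended to monotone problems in [14]. Evaluating a short iteration by nested simulation appears in [11, 12], and activations are treated as firmly nonexpansive maps in [15]. Our contribution on this side is a metric in which hedging converges in $L^{1/4}$ rounds, with sampling noise that shrinks along with the error. The lower bound borrows the slow rotation of interaction-free measurement [16, 17] and the hash states of quantum fingerprinting [18], although it is entirely classical. It also builds on the observation that norm-constrained ReLU layers lose norm when they fold their input [19].

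**Organization.** Section 2 fixes the model. Section 3 describes HedgeGCN, Section 4 states the bounds, and Section 5 discusses their limits. All proofs are in the supplementary material.

## 2 Background

Let $P$ be a row-stochastic aggregation matrix on a finite graph, such as the mean over neighbors. The graph may be directed. Node $v$ has a feature vector $x_v$. The GCN with weights $\theta=(W_1,\dots,W_L)$ computes

$$h_v^{(0)}=x_v,\qquad z_v^{(\ell)}=W_\ell\sum_u P_{vu}h_u^{(\ell-1)},\qquad h_v^{(\ell)}=\sigma\big(z_v^{(\ell)}\big),\tag{1}$$

and predicts $z_v^{(L)}$. The widths $d_\ell$ are arbitrary. Vector norms are Euclidean and matrix norms are spectral. For ReLU, symmetric normalization reduces to (1) after dividing each node's vectors by the square root of its degree.

**Assumption 1.** *Every feature satisfies $\|x_v\|\le1$. The activation $\sigma$ acts entrywise, is $1$-Lipschitz, and satisfies $\sigma(0)=0$.*

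Predictions have norm at most $\Gamma=\prod_\ell\|W_\ell\|$, and we may assume $\Gamma>0$. We ask for error $e^{-\lambda}\Gamma$, where $2\le\lambda\le L$. Our bounds are expressed through

$$\Lambda=\begin{cases}L^{1/4}\lambda^{3/4}&\text{if }\sigma\text{ is nondecreasing},\\ L^{1/2}\lambda^{1/2}&\text{otherwise.}\end{cases}\tag{2}$$

The letters $c,C$ denote positive absolute constants.

**Rescaling.** Put $\mu=\lambda/(2L)\le 1/2$. Divide layer $\ell$ by

$$g_\ell=(1-\mu)^{-(\ell-1)/2}\prod_{j\le\ell}\|W_j\|,\qquad\text{so that}\qquad g_L\le e^{\lambda/2}\Gamma .$$

The rescaled network has $\|W_1\|\le1$ and $\|W_\ell\|^2\le1-\mu$ for $\ell\ge2$. Its activations $\sigma_\ell(u)=\sigma(g_\ell u)/g_\ell$ satisfy Assumption 1, and are nondecreasing if $\sigma$ is. The algorithm and its analysis use this rescaled network.

**The network along a path.** Fix a target $v$. Draw a path by setting $v_L=v$ and $v_{\ell-1}\sim P(v_\ell,\cdot)$. On $\mathcal H=\bigoplus_{\ell=1}^L\mathbb R^{d_\ell}$ define the deterministic map

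$$G(z)_1=z_1,\qquad G(z)_\ell=z_\ell-W_\ell\,\sigma_{\ell-1}(z_{\ell-1})\quad(\ell\ge2).$$

Define three random elements of $\mathcal H$ by

$$b=(W_1x_{v_0},0,\dots,0),\qquad z^\star_\ell=z^{(\ell)}_{v_\ell},\qquad w^\star=b-G(z^\star).\tag{3}$$

The block $w^\star_\ell$ is the error made at layer $\ell$ by using one neighbor in place of the average. It is a function of $(v_\ell,v_{\ell-1})$. For $\ell\ge1$, let $\mathbb E_\ell$ denote expectation given $(v_L,\dots,v_\ell)$. Then (1) gives $\mathbb E_\ell w^\star_\ell=0$.

## 3 Proposed algorithm

HedgeGCN has two parts: (i) a sampler that is run once and never sees the weights, and (ii) a recycling procedure that can be run on that sample for any weights. It is summarized in Algorithm 1.

**(1) Sampling once.** A *sample of order $0$* is a random path as above. A *sample of order $j+1$* consists of a main sample of order $j$ and, for each $\ell\in\{1,\dots,L\}$, $n$ side samples of order $j$. Its main path $(v_L,\dots,v_0)$ is that of its main sample. Given the main sample, the side samples are independent. Those for level $\ell$ have the law of a sample of order $j$ whose main path is conditioned to begin with $(v_L,\dots,v_\ell)$.

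A sample of order $T$ contains $(nL+1)^T$ paths and is generated by drawing random neighbors.

If $f$ is a function of a sample of order $j$, let $\widehat{\mathbb E}_\ell f$ be its average over the $n$ side samples for level $\ell$. This is a function of a sample of order $j+1$. We also regard $f$ itself as such a function, by evaluating it on the main sample. Both $\mathbb E_0$ and $\widehat{\mathbb E}_0$ denote the identity.

**(2) Recycling by hedging.** If $w^\star$ were known, solving $G(z)=b-w^\star$ along one path would give the exact prediction. The algorithm learns $w^\star$ by penalizing disagreement between paths at their shared nodes. The metric used for this penalty determines the speed.

Let $(\mathcal Du)_1=u_1$ and $(\mathcal Du)_\ell=u_\ell-W_\ell u_{\ell-1}$ for $\ell\ge2$. Set

$$(R,\kappa)=\begin{cases}\big(\mu^{-1/4}(\mathcal D^\top\mathcal D+\mu I),\ 5\mu^{-1/4}\big)&\text{if }\sigma\text{ is nondecreasing},\\ \big(\mu^{1/2}I,\ 2\mu^{-1/2}\big)&\text{otherwise.}\end{cases}\tag{4}$$

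Write $R=U^\top U$ with $U$ upper triangular. The algorithm works in the variables $u=Uz$.

---

**Algorithm 1** HedgeGCN

**Input:** target $v$, depth $L$, accuracy $\lambda$. Set $n=\lceil2\kappa\rceil$, $K=\lceil26\kappa\rceil$, $J=\lceil6\lambda\rceil+1$.

1. Draw a sample of order $T=J(K+1)$ and transfer it. ▷ Sampling once
2. Given the weights, form $G$, $b$ and $U$. Set $a\leftarrow0$ and $\xi\leftarrow0$.
3. **for** each of $J$ epochs **do**
4. &emsp;**for** each of $K$ rounds **do** ▷ Recycling
5. &emsp;&emsp;Solve $U^{-\top}G(U^{-1}u)+u=U^{-\top}b+a-\xi$ for $u$.
6. &emsp;&emsp;Set $a_\ell\leftarrow\widehat{\mathbb E}_\ell u_\ell$ for all $\ell$, and then $\xi\leftarrow\xi+u-a$.
7. &emsp;Let $\bar u$ and $\bar\xi$ be the averages of the $K$ values of $u$ and $\xi$ just computed.
8. &emsp;Set $w_\ell\leftarrow\widehat{\mathbb E}_{\ell-1}(U^\top\bar\xi)_\ell$ for all $\ell$, and then $a\leftarrow\bar u$, $\xi\leftarrow U^{-\top}w$. ▷ Restart

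**Output:** $\hat z=g_L\,(U^{-1}\bar u)_L$.

---

Every variable is a function of the sample. Evaluating $\widehat{\mathbb E}_\ell$ means running the preceding steps on the side samples. Each execution of line 6 or line 8 raises the order by one, so order $T$ suffices.

By Lemma 1 below, the left side of line 5 is a strongly monotone Lipschitz function of $u$. The equation therefore has a unique solution, which a linearly convergent fixed-point iteration finds without further data.

## 4 Theoretical analysis

The analysis rests on the quantity

$$\Delta(z,z')=\langle G(z)-G(z'),\,z-z'\rangle .$$

The first lemma relates it to the metric $R$.

**Lemma 1.** *For all $z,z',u\in\mathcal H$ and all $\ell$, with $\delta=z-z'$:*

- *(a) $\|\delta_L\|^2+\|G(z)-G(z')\|^2\le2\Delta(z,z')$;*
- *(b) $\langle\delta,R\delta\rangle\le\kappa\,\Delta(z,z')$;*
- *(c) $\|u_\ell\|^2\le\kappa\langle u,Ru\rangle$ and $\|R\|\le\kappa$.*

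The fourth root comes from two facts. A nondecreasing activation can change a difference of signals only by shrinking it, so $\Delta$ controls the increments $\mathcal D\delta$. Also, the errors $w_\ell^\star$ are uncorrelated across layers, so only the diagonal blocks of $R^{-1}$ matter. Part (c) bounds those blocks.

Let $u^\star=Uz^\star$ and $\xi^\star=U^{-\top}w^\star$. We measure progress by

$$\mathcal E=\mathbb E\|a-u^\star\|^2+\mathbb E\|\xi-\xi^\star\|^2 .$$

**Lemma 2.** *Initially $\mathcal E\le7\kappa$. An epoch that starts with value $\mathcal E_0$ ends with value at most $\mathcal E_0/2$, and its average $\bar u$ satisfies*

$$\mathbb E\|(U^{-1}\bar u)_L-z_L^\star\|^2\le2\mathcal E_0/K .$$

These lemmas give the upper bound, which we state for the original network.

**Theorem 1.** *Suppose Assumption 1 holds. For every graph, target and choice of weights, Algorithm 1 visits at most $\exp(C\Lambda\log L)$ nodes and satisfies*

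$$\mathbb E\|\hat z-z_v^{(L)}\|^2\le e^{-3\lambda}\Gamma^2 .$$

*In particular, its error is at most $e^{-\lambda}\Gamma$ with probability at least $2/3$. The choice of nodes does not depend on the weights, the widths or the features.*

### 4.1 A matching lower bound

We now allow a much stronger algorithm. It knows the graph and the weights, chooses nodes adaptively, and pays only for the feature vectors it reads.

**Theorem 2.** *Let $\sigma$ be ReLU or the absolute value, and let $2\le\lambda\le L$. There are an undirected tree with mean aggregation, a root $v$, and weights with $\|W_\ell\|\le1$ that have the following property. Suppose a randomized algorithm estimates $z_v^{(L)}$ within $e^{-\lambda}$ with probability at least $2/3$, for all features satisfying Assumption 1. Then in the worst case it reads at least*

$$2^{\lfloor c\Lambda/\log L\rfloor}$$

*feature vectors.*

The hard network stacks $r$ modules, each of which doubles the number of leaves needed to learn anything about its output. For constant accuracy, a module may lose only a $1/r$ fraction of the signal. Up to logarithms, it achieves this with $r$ slow steps, each containing two folds. The absolute value folds without loss, which gives depth about $r^2$. ReLU needs about $r^2$ layers to fold with loss $1/r^2$, which gives depth about $r^4$.

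### 4.2 Training from a single sample

Let $\Theta$ be the set of weights of given widths with all $\|W_\ell\|\le1$, and let $d_\theta$ be the number of parameters. Let $F(\theta)$ be the mean of $\phi(z_i^{(L)},y_i)$ over the labeled nodes, computed on the full graph. Assume that each $\phi(\cdot,y)$ is $1$-Lipschitz and maps the unit ball into $[-1,1]$.

**Theorem 3.** *Suppose Assumption 1 holds with $\sigma=\mathrm{ReLU}$. Let $3e^{-L}\le\epsilon\le1/15$ and $\Lambda=L^{1/4}\log^{3/4}(1/\epsilon)$.*

- *(a) On every graph, one sample of at most $d_\theta\exp(C\Lambda\log L)$ nodes determines a function $\hat F$ such that $\sup_\Theta|\hat F-F|\le\epsilon$ with probability at least $2/3$. On this event, every minimizer of $\hat F$ is $2\epsilon$-optimal for $F$.*
- *(b) For some graph, labels, widths and loss, every algorithm that finds an $\epsilon$-optimal $\theta\in\Theta$ with probability at least $2/3$ reads at least $2^{\lfloor c\Lambda/\log L\rfloor}$ feature vectors in the worst case.*

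Part (b) counts the total over the whole run. It therefore applies to every sampling strategy and every recycling schedule.

## 5 Conclusion

The worst-case number of nodes needed to evaluate a GCN is $\exp(\widetilde\Theta(L^{1/4}\lambda^{3/4}))$ for ReLU and $\exp(\widetilde\Theta(\sqrt{L\lambda}))$ for general $1$-Lipschitz activations. A sample drawn once, without knowledge of the weights, attains these bounds.

The results have three limits.

- The upper and lower exponents differ by a factor of order $\log^2L$.
- The hard instances have very large width and degree. Narrow networks or restricted graph families may be easier.
- The bounds concern data transferred. We have not optimized constants or run experiments, and Theorem 3 does not make minimizing $\hat F$ computationally easy.

# Supplementary Material

**Organization.** Sections A, B and C prove Theorems 1, 2 and 3, respectively. Sections A and B are independent of each other.

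## A Proof of Theorem 1

By Lemma 2, the last epoch starts with $\mathcal E\le7\kappa\,2^{1-J}$. Undoing the rescaling gives

$$\mathbb E\|\hat z-z_v^{(L)}\|^2\le g_L^2\,\frac{14\kappa}{K}\,2^{1-J}\le e^{\lambda}\Gamma^2\,2^{-6\lambda}\le e^{-3\lambda}\Gamma^2 .$$

By Markov's inequality, the error exceeds $e^{-\lambda}\Gamma$ with probability at most $e^{-\lambda}<1/3$.

By (2) and (4), we have $T=O(\lambda\kappa)=O(\Lambda)$ and $n=O(\sqrt L)$. The sample therefore has at most $(L+1)(nL+1)^T\le\exp(C\Lambda\log L)$ nodes. Its law depends only on $P$, $v$, $L$, $n$ and $T$. ∎

### A.1 Proof of Lemma 1

Put $s_\ell=\sigma_\ell(z_\ell)-\sigma_\ell(z'_\ell)$, so that $\|s_\ell\|\le\|\delta_\ell\|$. Put $\tau_1=0$ and $\tau_\ell=W_\ell s_{\ell-1}$ for $\ell\ge2$. Then $G(z)-G(z')=\delta-\tau$, and

$$\begin{aligned}2\Delta&=\|\delta-\tau\|^2+\|\delta\|^2-\|\tau\|^2\\&\ge\|\delta-\tau\|^2+\|\delta_L\|^2+\sum_{\ell<L}\Big[\mu\|\delta_\ell\|^2+(1-\mu)\big(\|\delta_\ell\|^2-\|s_\ell\|^2\big)\Big].\end{aligned}\tag{5}$$

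This proves (a). It also gives $2\Delta\ge\mu\|\delta\|^2$. When $R=\mu^{1/2}I$, this proves (b), and (c) is immediate.

Now suppose $\sigma$ is nondecreasing. Each coordinate of $s_\ell$ lies between $0$ and the same coordinate of $\delta_\ell$. Hence

$$\|\delta_\ell\|^2-\|s_\ell\|^2\ge\|\delta_\ell-s_\ell\|^2 .$$

We have $(\mathcal D\delta)_1=(\delta-\tau)_1$ and $(\mathcal D\delta)_\ell=(\delta-\tau)_\ell-W_\ell(\delta_{\ell-1}-s_{\ell-1})$ for $\ell\ge2$. By (5),

$$\|\mathcal D\delta\|^2+\mu\|\delta\|^2\le2\|\delta-\tau\|^2+2(1-\mu)\sum_{\ell<L}\|\delta_\ell-s_\ell\|^2+\mu\|\delta\|^2\le4\Delta .$$

This proves (b).

For (c), put $u_0=0$. For each $j$,

$$\|u_j\|^2-\|u_{j-1}\|^2\le\|u_j\|^2-\|W_ju_{j-1}\|^2\le2\langle u_j,(\mathcal Du)_j\rangle .$$

Summing over $j\le\ell$ gives a discrete Agmon inequality:

$$\|u_\ell\|^2\le2\|u\|\,\|\mathcal Du\|\le\mu^{-1/2}\big(\|\mathcal Du\|^2+\mu\|u\|^2\big)=\mu^{-1/4}\langle u,Ru\rangle .$$

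Finally, $\|\mathcal D\|\le2$ gives $\|R\|\le5\mu^{-1/4}$. ∎

### A.2 Proof of Lemma 2

For random elements of $\mathcal H$, write $\langle f,g\rangle_2=\mathbb E\langle f,g\rangle$, with norm $\|f\|_2$. Let $\Pi$ be the orthogonal projection $(\Pi f)_\ell=\mathbb E_\ell f_\ell$. Call $f$ *centered* if $\Pi f=0$. We use three facts.

First, $U$ is upper triangular, so $u^\star_\ell$ depends only on $(v_L,\dots,v_\ell)$. Thus $\Pi u^\star=u^\star$ and $\widehat{\mathbb E}_\ell u^\star_\ell=u^\star_\ell$.

Second, the lower triangular matrices $U^\top$ and $U^{-\top}$ preserve centeredness, because $\mathbb E_\ell\mathbb E_k=\mathbb E_\ell$ for $k\le\ell$. In particular, $\xi^\star$ is centered. We will verify that $\xi$ stays centered throughout.

Third, suppose $f$ has uncorrelated blocks, meaning $\mathbb E f_\ell f_k^\top=0$ for $\ell\ne k$. Then

$$\|U^{-\top}f\|_2^2=\mathbb E\langle f,R^{-1}f\rangle\le\kappa\|f\|_2^2.\tag{6}$$

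Indeed, only the diagonal blocks of $R^{-1}$ contribute. If $e$ is supported on block $\ell$ and $u=R^{-1}e$, then Lemma 1(c) gives

$$\langle e,u\rangle\le\|e\|\,\|u_\ell\|\le\|e\|\sqrt{\kappa\langle e,u\rangle}.$$

So each diagonal block has norm at most $\kappa$.

**(1) Initialization.** Since $w^\star$ is centered and $\Pi z^\star=z^\star$, Eq. (3) gives

$$\mathbb E\Delta(z^\star,0)=\langle b-w^\star,z^\star\rangle_2=\langle b,z^\star\rangle_2\le1 .$$

Lemma 1 then gives $\|u^\star\|_2^2\le\kappa$ and $\|G(z^\star)\|_2^2\le2$. Hence $\|w^\star\|_2^2\le6$. The blocks of $w^\star$ are martingale differences, so (6) gives $\|\xi^\star\|_2^2\le6\kappa$. Thus $\mathcal E\le7\kappa$.

**(2) One round.** Let $u$ solve line 5, and let $a^+,\xi^+$ be the values set in line 6. Write

$$\tilde u=u-u^\star,\quad\tilde a=a-u^\star,\quad\tilde\xi=\xi-\xi^\star,\quad\bar\Delta=\mathbb E\Delta(U^{-1}u,z^\star).$$

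Line 5 also holds with $(u^\star,u^\star,\xi^\star)$ in place of $(u,a,\xi)$. Subtracting the two equations and pairing with $\tilde u$ gives

$$\bar\Delta=\langle\tilde a-\tilde\xi-\tilde u,\ \tilde u\rangle_2.\tag{7}$$

We have $a^+=\Pi u+\zeta$, where $\zeta$ has mean zero given the main sample. The side samples for level $\ell$ reproduce $u^\star_\ell$ exactly, so only $\tilde u$ contributes to the noise. By Lemma 1(b),

$$\|\zeta\|_2^2\le\|\tilde u\|_2^2/n\le\kappa\bar\Delta/n\le\bar\Delta/2 .$$

The new errors are

$$a^+-u^\star=\Pi\tilde u+\zeta,\qquad\xi^+-\xi^\star=\tilde\xi+(I-\Pi)\tilde u-\zeta .$$

In particular, $\xi^+$ is centered. Using $\Pi\tilde\xi=0$ and then (7),

$$\begin{aligned}\mathcal E^+&=\|\tilde\xi\|_2^2+2\langle\tilde\xi,\tilde u\rangle_2+\|\tilde u\|_2^2+2\|\zeta\|_2^2\\&=\mathcal E-\|u-a\|_2^2-2\bar\Delta+2\|\zeta\|_2^2\ \le\ \mathcal E-\bar\Delta .\end{aligned}\tag{8}$$

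**(3) Averaging over an epoch.** Let round $j\in\{1,\dots,K\}$ compute $u^j$ and take $(a^{j-1},\xi^{j-1})$ to $(a^j,\xi^j)$. By (8), $\mathcal E$ never exceeds $\mathcal E_0$ and $\sum_j\bar\Delta_j\le\mathcal E_0$. Lemma 1 and convexity give

$$\|\bar u-u^\star\|_2^2\le\frac{\kappa\mathcal E_0}{K},\qquad\mathbb E\|(U^{-1}\bar u)_L-z_L^\star\|^2\le\frac{2\mathcal E_0}{K}.\tag{9}$$

Lines 5 and 6 imply

$$U^\top\xi^j=b-G(U^{-1}u^j)-U^\top(a^j-a^{j-1}).$$

Average this identity over $j$ and subtract $w^\star=b-G(z^\star)$. The vector $f=U^\top\bar\xi-w^\star$ then satisfies

$$f=-\frac1K\sum_j\big[G(U^{-1}u^j)-G(z^\star)\big]-\frac1KU^\top(a^K-a^0).$$

We have $\|U\|^2\le\kappa\le K$ and $\|a^K-a^0\|_2^2\le4\mathcal E_0$. With Lemma 1(a), this gives

$$\|f\|_2^2\le\frac{4\mathcal E_0}{K}+\frac{8\kappa\mathcal E_0}{K^2}\le\frac{12\mathcal E_0}{K}.\tag{10}$$

Moreover, $f$ is centered.

**(4) Restarting.** The block $w^\star_\ell$ is determined by $(v_\ell,v_{\ell-1})$. So in line 8,

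$$w_\ell-w_\ell^\star=\widehat{\mathbb E}_{\ell-1}f_\ell .$$

This shows that $w$ is centered. By Jensen's inequality, it also shows that $\|w-w^\star\|_2\le\|f\|_2$.

Given the main sample, different blocks use independent side samples. For $\ell<k$ we therefore have

$$\mathbb E\big[(w_\ell-w_\ell^\star)(w_k-w_k^\star)^\top\big]=\mathbb E\big[(\mathbb E_{\ell-1}f_\ell)(\mathbb E_{k-1}f_k)^\top\big]=0 .$$

The last equality holds because the second factor is determined by $(v_L,\dots,v_\ell)$, while $\mathbb E_\ell f_\ell=0$.

Thus (6) applies to $w-w^\star$. By (9) and (10), the value of $\mathcal E$ after line 8 is at most $13\kappa\mathcal E_0/K\le\mathcal E_0/2$. ∎

## B Proof of Theorem 2

Here a *layer* is a map $h\mapsto\sigma(Wh)$ with $\|W\|\le1$. Both activations are positively homogeneous and fix nonnegative vectors. So any linear contraction whose output is nonnegative is realized by one layer. We begin with two lemmas.

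**Lemma 3 (Merging).** *There is a composition $g:\mathbb R^2\to\mathbb R$ of $q$ layers such that*

$$g(1,0)=g(0,1)=\gamma\le1,\qquad g(\tfrac12,\tfrac12)=\beta\gamma,\qquad0\le\beta\le7/8 .$$

*For the absolute value, one can take $q=2$ and $\gamma=1$. For ReLU and any integer $p\ge2$, one can take $q=2p$ and $\gamma\ge e^{-1/(2p)}$.*

To *merge* some disjoint pairs of coordinates means to apply $g$ to each pair and to multiply all other coordinates by $\gamma$. On nonnegative vectors this takes $q$ layers.

**Lemma 4 (Slow rotation).** *Let $m\ge46$, $\chi\in\{0,1\}$ and $0\le\beta\le7/8$. Starting from $(1,0)$, repeat the following $m$ times: rotate counterclockwise by $\pi/(2m)$, and then multiply the second coordinate by $\beta^\chi$. Call the result $\psi_\chi$.*

*All intermediate vectors are nonnegative. Moreover, one linear contraction maps $\psi_\chi$ to $\nu e_\chi$ for both values of $\chi$, where $e_0,e_1$ are the coordinate vectors and $\nu\ge e^{-46/m}$.*

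**Symbols.** Fix integers $r,t\ge1$ and $m\ge46$, and put $M=tm$. Let $\mathcal F$ be the set of linear maps $\mathbb F_2^M\to\mathbb F_2^t$. A *symbol of stage $j$* is an array $S=(S_\omega)_{\omega\in\mathcal F^j}$ of strings in $\mathbb F_2^M$. Its *code* is the unit vector

$$e(S)=|\mathcal F|^{-j/2}\bigoplus_\omega e_{S_\omega}.$$

A symbol of stage $0$ is a single string.

A symbol $S$ of stage $j$ generates a symbol $S'$ of stage $j+1$ as follows. For $\omega\in\mathcal F^j$, $f\in\mathcal F$ and $i\le M$, let $\chi_i$ be bit number $\lceil i/m\rceil$ of $f(S_\omega)$. Bit $i$ of $S'_{\omega,f}$ is

$$\tau_i=\eta_i+\chi_i\eta'_i\pmod2,\tag{11}$$

where $\eta_i$ and $\eta_i'$ are coins, separate for each block $(\omega,f)$. With independent fair coins, $S'$ is uniform whatever $S$ is.

**The network.** The network consists of $r$ modules, followed by identity layers up to depth $L$. The first module turns codes of stage $r$ into multiples of codes of stage $r-1$, and so on.

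A module performs steps $i=1,\dots,M$ in every block $(\omega,f)$. Before step $i$, the block will be a multiple of

$$e_{(\tau_i,\dots,\tau_M)}\otimes e_o\otimes(\alpha_1,\alpha_2).\tag{12}$$

Here $o$ lists the bits of $f(S_\omega)$ already decoded. We call the two components of the last factor the first and second *rail*. Initially $o$ is empty and $(\alpha_1,\alpha_2)=(1,0)$; this isometric embedding is absorbed into the first layer.

Step $i$ has five parts.

- (a) Rotate the rails by $\pi/(2m)$.
- (b) On the first rail, merge each pair of coordinates that differ only in $\tau_i$.
- (c) Apply an identity layer. Its aggregation will average over $\eta'_i$.
- (d) On the second rail, merge each pair of coordinates that differ only in $\tau_i$.
- (e) Apply an identity layer. Its aggregation will average over $\eta_i$.

After every $m$ steps, one layer applies the contraction of Lemma 4, appends the resulting bit to $o$, and attaches new rails $(1,0)$.

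One more layer ends the module. The vectors

$$\varphi_s=|\mathcal F|^{-1/2}\bigoplus_{f\in\mathcal F}e_{f(s)},\qquad s\in\mathbb F_2^M,$$

have unit norm and pairwise inner product $2^{-t}$. Their Gram matrix is therefore at least $(1-2^{-t})I$. Hence one linear contraction maps every $\varphi_s$ to $\sqrt{1-2^{-t}}\,e_s$. The last layer applies it for each $\omega$.

A module has $M(2q+3)+t+1\le5qM$ layers.

**The tree and the features.** Take the complete $D$-ary tree of height $L$, where $D\ge20L\,4^r$ is a multiple of $2^{|\mathcal F|^r}$. Associate layer $\ell$ with the edges between heights $\ell$ and $\ell-1$.

An edge associated with part (c) of step $i$ carries a value of $\eta_i'$ for every block. An edge associated with part (e) likewise carries values of $\eta_i$. Below each node at these levels, every possible vector of values occurs equally often among the $D$ child edges. The arrangement is uniformly random, independently for each node.

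Give the root a string $s$. By (11), this string and the coins along a root-to-leaf path determine symbols of stages $1,\dots,r$. The feature of the leaf is the code of the last symbol. All other nodes have feature $0$.

The next two lemmas show that the network recovers $s$, while a reader of few features cannot.

**Lemma 5.** *For every arrangement, the prediction at the root is $\rho e_s$, where $\rho$ does not depend on $s$ or on the arrangement, and*

$$\rho\ge e^{-1/20}\Big(\gamma^{2M}\nu^t\sqrt{1-2^{-t}}\Big)^r .$$

**Lemma 6.** *Suppose an algorithm reads fewer than $2^r$ feature vectors. Then the laws of its transcripts under any two root strings are within total variation distance $1/10$.*

**Choice of parameters.** We may assume $r=\lfloor c\Lambda/\log L\rfloor\ge1$, since otherwise the theorem claims only that one read is needed. Put

$$t=\lceil\log_2(6r)\rceil,\qquad x=rt,\qquad m=46\lceil6x/\lambda\rceil,\qquad p=2\lceil3xm/\lambda\rceil .$$

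Note that $rM=xm$. By Lemmas 3, 4 and 5,

$$\log(1/\rho)\le\frac1{20}+\frac{xm}{p}+\frac{46x}{m}+r2^{-t}\le\frac1{20}+\frac\lambda2 .$$

Since $\lambda\ge2$, it follows that

$$\rho\ge2e^{-\lambda}.\tag{13}$$

We have $m=O(1+x/\lambda)$ and $p=O((1+x/\lambda)^2)$. The modules use at most $5qxm$ layers in total. This is

$$O\big(x(1+x/\lambda)^3\big)\ \text{ for ReLU},\qquad O\big(x(1+x/\lambda)\big)\ \text{ for the absolute value}.$$

Now $\lambda\le\Lambda\le L$ and $x=O(c\Lambda)$. For ReLU we have $\Lambda^4/\lambda^3=L$, and for the absolute value we have $\Lambda^2/\lambda=L$. In both cases the modules fit into $L$ layers once $c$ is small enough.

By (13), the predictions for two different root strings are more than $2e^{-\lambda}$ apart. An estimator as in Theorem 2 therefore distinguishes the two strings with probability at least $2/3$. This requires total variation distance at least $1/3$. By Lemma 6, the estimator must read at least $2^r$ feature vectors. ∎

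### B.1 Proof of Lemma 3

For the absolute value, the first layer maps $(u_0,u_1)$ to $(|u_0+u_1|,|u_0-u_1|)/\sqrt2$. The second takes the inner product with $(1,1)/\sqrt2$. On nonnegative inputs the result is $\max(u_0,u_1)$. So $\gamma=1$ and $\beta=1/2$.

For ReLU, put $\vartheta=\pi/(4p)$ and $\gamma=\cos^p\vartheta$. Consider the layer that rotates clockwise by $\vartheta$ and applies ReLU. It multiplies a vector at angle $0$ by $\cos\vartheta$. It only rotates a vector whose angle lies in $[\vartheta,\pi/2]$.

The inputs $(1,0)$, $(\tfrac12,\tfrac12)$ and $(0,1)$ have angles $0$, $\pi/4$ and $\pi/2$. After $p$ such layers, their angles are $0,0,\pi/4$ and their lengths are $\gamma,1/\sqrt2,1$.

Reflect in the line of angle $\pi/8$, absorbing the reflection into the next matrix. The angles become $\pi/4,\pi/4,0$. After $p$ more layers, all three angles are $0$ and the lengths are $\gamma,1/\sqrt2,\gamma$. The last layer keeps only the first coordinate.

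Finally,

$$\gamma\ge1-p\vartheta^2/2\ge1-1/(3p)\ge e^{-1/(2p)}.$$

Since $p\ge2$, we also have $\gamma\ge5/6$, and so $\beta=1/(\sqrt2\gamma)\le7/8$. ∎

### B.2 Proof of Lemma 4

Put $\vartheta=\pi/(2m)$. Shrinking the second coordinate increases neither the norm nor the angle. After $i\le m$ rotations the angle therefore lies in $[0,i\vartheta]$. This proves nonnegativity. Clearly $\psi_0=(0,1)$.

Let $\chi=1$. The second coordinate is at most $7\vartheta$ at the end of each repetition, by induction, because $\beta(\vartheta+7\vartheta)\le7\vartheta$. Each repetition thus lowers the first coordinate by at most $\vartheta^2/2+7\vartheta^2\le8\vartheta^2$. Hence

$$\|\psi_1-(1,0)\|\le\sqrt{(8m\vartheta^2)^2+(7\vartheta)^2}\le23/m .$$

The matrix $\Psi=[\psi_0\ \psi_1]$ is within $23/m$ of a permutation matrix. Its smallest singular value is at least $\nu=1-23/m\ge e^{-46/m}$. The required contraction is $\nu\Psi^{-1}$. ∎

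### B.3 Proof of Lemma 5

A node of height greater than $\ell$ has state $0$ at layer $\ell$, because only leaves have nonzero features. So at layer $\ell$, a node of height $\ell$ aggregates the mean of its children times $D/(D+1)$. At the root the factor is $1$. By homogeneity, these factors multiply the output by a number in $[e^{-L/D},1]$, and $L/D\le1/20$. We omit them from now on.

Consider a module whose inputs are codes times a common factor. We verify (12) by induction on $i$, moving up the tree.

Part (a) produces a rotated pair, which we again call $(\alpha_1,\alpha_2)$. It is nonnegative by Lemma 4. Suppress the factor $e_{(\tau_{i+1},\dots,\tau_M)}\otimes e_o$, which is determined higher in the tree. After part (b), the first rail holds $\gamma\alpha_1$ and the second holds $\gamma\alpha_2e_{\tau_i}$.

Part (c) averages over $\eta'_i$ and leaves the first rail unchanged. By (11), the second rail becomes

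$$\gamma\alpha_2e_{\eta_i}\ \text{ if }\chi_i=0,\qquad\gamma\alpha_2(\tfrac12,\tfrac12)\ \text{ if }\chi_i=1 .$$

After part (d), the rails hold $\gamma^2(\alpha_1,\beta^{\chi_i}\alpha_2)$. This does not depend on $\eta_i$, so part (e) changes nothing. This proves (12) for step $i+1$.

The bit $\chi_i$ is constant within each group of $m$ steps. The group therefore runs the process of Lemma 4, and decodes that bit with the factor $\gamma^{2m}\nu$. After $t$ groups, block $(\omega,f)$ holds $\gamma^{2M}\nu^te_{f(S_\omega)}$ times its initial amplitude.

Taken over all $f$, these blocks form a multiple of $\varphi_{S_\omega}$. The last layer then produces $\gamma^{2M}\nu^t\sqrt{1-2^{-t}}\;e(S)$ times the common input factor. Applying this to all $r$ modules proves the lemma. ∎

### B.4 Proof of Lemma 6

First suppose that the coins on all edges are independent and fair. Call a node a *stage-$j$ node* if it lies at the top of the module that outputs codes of stage $j$. The stage-$r$ nodes are the leaves.

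We claim that, for any fixed set of fewer than $2^{r-j}$ leaves below a stage-$j$ node, the joint law of their features does not depend on the symbol of that node.

For $j=r$ the set is empty. For $j<r$, group the leaves by their stage-$(j+1)$ ancestors. Given the symbols of these ancestors, the groups are independent.

At most one group has $2^{r-j-1}$ or more leaves. By induction, every other group has a law that does not depend on its ancestor's symbol. The law of the large group, if there is one, depends only on its own ancestor's symbol. By (11), that single symbol is uniform whatever the symbol above it. This proves the claim.

Subtrees below different stage-$0$ nodes are independent. So any fixed set of fewer than $2^r$ leaves has the same law for all root strings.

For a deterministic adaptive algorithm, the probability of a transcript is the probability that certain fixed leaves have certain features. Its transcript therefore has the same law for all root strings. Averaging over random seeds extends this to randomized algorithms.

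It remains to pass to the balanced arrangement. Suppose the algorithm reads $Q<2^r$ leaves, and expose coins only along the paths to those leaves. At most $LQ$ edges are exposed, and at most $Q$ of them are child edges of any one node. Given the past, each newly exposed value is within total variation distance $Q/D$ of uniform. The transcript is thus within $LQ^2/D\le1/20$ of its law in the independent model. The triangle inequality completes the proof. ∎

## C Proof of Theorem 3

**(a)** Put $\lambda=\log(3/\epsilon)\in[2,L]$. All hidden vectors have norm at most $1$ for $\theta\in\Theta$. Changing one layer at a time gives

$$|F(\theta)-F(\theta')|\le\sum_\ell\|W_\ell-W'_\ell\| .$$

Choose a net $\Theta_0\subset\Theta$ of radius $\epsilon/(3L)$ in each layer. By the volume bound, we may take $|\Theta_0|\le(9L/\epsilon)^{d_\theta}$.

Draw $B$ labeled nodes independently and uniformly, and draw one sample of order $T$ for each. For $\theta\in\Theta_0$, run Algorithm 1 on these samples, project each estimate onto the unit ball, and let $\hat F(\theta)$ be the mean loss.

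By Theorem 1, the bias of $\hat F(\theta)$ is at most $e^{-\lambda}=\epsilon/3$. Take $B=\lceil Cd_\theta\epsilon^{-2}\log(9L/\epsilon)\rceil$. Hoeffding's inequality and a union bound show that, with probability at least $2/3$, every $\hat F(\theta)$ on the net is within $\epsilon/3$ of its mean.

Extend $\hat F$ to $\Theta$ by using a nearest net point. The total error is at most $\epsilon$. Since $\lambda=O(\Lambda)$, the number of nodes is at most $d_\theta\exp(C\Lambda\log L)$.

**(b)** Put $\lambda=\log(1/(2\epsilon))\in[2,L]$. Take two copies of the tree from Section B, with independent arrangements and the widths used there. Label the roots $+1$ and $-1$, and leave all other nodes unlabeled. Fix distinct strings $s,s'$, and use the loss

$$\phi(z,y)=-y\langle z,e_s\rangle .$$

In the first instance the roots receive the strings $(s,s')$, and in the second they receive $(s',s)$. Trees with the same root string are isomorphic, features included. So the objectives of the two instances are $F$ and $-F$ for one fixed function $F$.

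By (13), the weights of Section B give $F=-\rho/2\le-2\epsilon$. Negating $W_L$ gives the same value for $-F$. Hence an $\epsilon$-optimal output $\hat\theta$ satisfies $F(\hat\theta)<0$ in the first instance and $F(\hat\theta)>0$ in the second.

A successful algorithm thus distinguishes the instances with probability at least $2/3$. Suppose it reads fewer than $2^r$ features in total. In the independent model of Section B.4, the two trees are independent, and the features read from each have a law that does not depend on its root string. The comparison with the balanced arrangement is unchanged. The two transcript laws are then within total variation distance $1/10$, which is a contradiction. ∎
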